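# Restricted Boltzmann Machines with Few Large Singular Values are Easy to Evaluate and Simulate, However Large the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann Machines (RBMs) with large weights are hard to evaluate or simulate, even coarsely. We ask whether large weights still cause hardness when they are confined to a few directions. For unrestricted Boltzmann machines, one direction is known to be enough. For RBMs the answer is different.

We first show that an RBM with $N$ nodes, whose weight matrix has $r$ singular values above $0.49$, can be evaluated and simulated in time $(N/r)^{O(r)}$ times a polynomial in the input length and the inverse error. These singular values and the biases may be exponentially large. The time is polynomial for fixed $r$ and subexponential for every $r=o(N)$. More generally, any matrix of fixed rank may be added to any weight matrix whose Gibbs sampler has bounded relaxation time for all biases. For rank one, polynomial relaxation time suffices.

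We then show that, under the randomized Exponential Time Hypothesis, the bound $(N/r)^{O(r)}$ is optimal up to the constant in the exponent, from slowly growing $r$ up to linear $r$.

## 1. Introduction

The parameters $\theta=(A,a,b)$ of a *Restricted Boltzmann Machine* are a weight matrix $A\in\mathbb R^{m\times n}$ and biases $a\in\mathbb R^m$, $b\in\mathbb R^n$. The machine has $N=m+n$ nodes and gives $x\in\{-1,1\}^n$ the probability

$$\mathrm{RBM}_\theta(x)=\frac1{Z_\theta}\sum_{h\in\{-1,1\}^m}e^{h^TAx+a^Th+b^Tx}=\frac{e^{b^Tx}}{Z_\theta}\prod_{i=1}^m2\cosh\big(a_i+(Ax)_i\big),\tag{1}$$

where $Z_\theta$ is the partition function. Long and Servedio (2010) studied two tasks.

1. **Evaluation with error $\varepsilon$**: Given $\theta$ and $x$, estimate $\mathrm{RBM}_\theta(x)$ within a factor $e^\varepsilon$. We allow failure probability $1/4$, and the estimate is reported as a logarithm.

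2. **Simulation with error $\varepsilon$**: Given $\theta$, build a circuit that turns uniform random bits into a distribution within total variation distance $\varepsilon$ of $\mathrm{RBM}_\theta$.

They proved that both tasks are hard, using weights large enough that $\ln Z_\theta$ reveals $\max_{h,x}h^TAx$. They suggested that RBMs in practice might escape this hardness by having smaller weights.

Trained weight matrices, however, are often modeled as a strong low-rank part plus noise (Decelle & Furtlehner, 2020). This suggests a different question. *In how many directions must the weights of an RBM be large before their size matters?*

Without the restriction to a bipartite graph, one direction is enough. Sampling $z\in\{-1,1\}^N$ with probability proportional to $\exp(-N(u^Tz)^2)$ solves number partitioning (Koehler et al., 2022). An RBM can imitate an unrestricted machine by tying each hidden node to a visible one, so one might expect the same answer for RBMs.

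Our first main result is that an RBM needs unboundedly many directions. Fix $\sigma<1/2$. If $A$ has at most $r$ singular values above $\sigma$, then both tasks can be solved in time

$$(N/r)^{O(r)}\,\mathrm{poly}(\ell,1/\varepsilon),$$

where $\ell$ is the length of the input in bits (Corollary 8). This follows from a general theorem on matrices $A=B+L$, in which $L$ has rank $r$ and we assume only that the Gibbs sampler for $B$ has relaxation time at most $\tau$ for all biases (Theorem 7). The algorithm takes polynomial time when $r$ is fixed and $\tau=O(\log N)$. It also takes polynomial time when $r=1$ and $\tau=\mathrm{poly}(N)$, so in that case $B$ need not be at high temperature.

Our second main result is a matching lower bound of $(N/r)^{\Omega(r)}$, which holds even for very coarse approximation (Theorem 11).

### 1.1. Related work.

The closest work is by Koehler, Lee and Risteski (2022). They consider Ising models whose interaction matrix $J$ has, after a shift, $d_+$ eigenvalues above $1-1/c$ and negative eigenvalues $-\lambda_1,-\lambda_2,\ldots$. For fixed error, their algorithms take time $(N\|J\|_2)^{O(d_++1)}e^{O(c\sum\lambda_i)}$. Each singular value $s$ of an RBM contributes the eigenvalues $s$ and $-s$. Their bound is therefore exponential in the outlying singular values, whereas ours is polynomial in their logarithms. They also note that their bound is nontrivial only for $d_+=o(N/\log N)$, and ask whether the logarithm can be removed. We remove it for RBMs and for positive semidefinite $J$ (Section 4.3).

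Anari, Koehler and Vuong (2024) handle a negative outlier in the all-ones direction. Mikulincer and Sohn (2025) handle a single negative outlier with small entries. Neither result allows the accompanying positive outlier that an RBM must have.

Maximizing $h^TAx$ for $A$ of fixed rank is known to take polynomial time (Punnen et al., 2015). Lower bounds whose exponents grow with the dimension are known for related problems on zonotopes and ReLU networks (Froese et al., 2025; Das et al., 2026; Dewasurendra & Jayawardhana, 2026). Our reduction likewise encodes constraints by piecewise linear functions of a few coordinates.

### 1.2. Our approach.

We show that the machine with weights $B+L$ is bounded pointwise by a moderate multiple of a mixture of machines with weights $B$. Importance sampling then solves both tasks. Three ideas come from Koehler et al.: mixing over a grid of biases, centering at a mean-field fixed point, and applying Jensen's inequality there.

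The new step is to bound the loss in Jensen's inequality independently of the size of $L$. We center at the *global maximum* of a mean-field objective. There, the second-order optimality condition bounds the positive part of the interaction, measured in units of standard deviations. In a bipartite machine the negative part mirrors the positive part, so it is bounded as well. The maximum is used only in the analysis and is never computed.

## 2. Background and Preliminaries

We write $z=(h,x)\in\{-1,1\}^N$ and $c=(a,b)\in\mathbb R^N$. The joint distribution of the machine with weights $B$ and biases $c$ is

$$\mu_{B,c}(z)=e^{h^TBx+c^Tz}/Z_{B,c}.$$

The spectral norm is $\|B\|_2$, relative entropy is $D(\cdot\|\cdot)$, and $\|A\|_{\infty\to1}=\max_{h,x}h^TAx$ is the norm studied by Alon and Naor (2004). Inputs to algorithms are rational and have total length $\ell\ge N$.

**Definition 1** *The matrix $B$ has* relaxation time at most $\tau$, *where $\tau\geq1$, if for every $c\in\mathbb R^N$ and every real function $F$, under $\mu_{B,c}$,*

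$$\mathrm{Var}(F)\le\tau\sum_{i=1}^N\mathbf E\,\mathrm{Var}(F\mid z_{-i}).$$

Here $z_{-i}$ is $z$ without its $i$th coordinate. Equivalently, the Gibbs sampler that updates one random node per step has spectral gap at least $1/(N\tau)$ for all biases.

**Theorem 2 (Eldan et al., 2022, Theorem 1)** *If $0\preceq J\prec I$, then every distribution on $\{-1,1\}^N$ proportional to $\exp(\frac12z^TJz+c^Tz)$ satisfies the inequality of Definition 1 with $\tau=1/(1-\|J\|_2)$.*

Taking $J=\begin{pmatrix}\sigma I&B\\B^T&\sigma I\end{pmatrix}$ shows that a matrix with $\|B\|_2\le\sigma<1/2$ has relaxation time at most $1/(1-2\sigma)$.

**Lemma 3** *Let $B$ have relaxation time at most $\tau$.*

*(i) Under any $\mu_{B,c}$, all functions $f(h)$ and $g(x)$ satisfy*
$$\max\{\mathrm{Var}(f),\mathrm{Var}(g)\}\le\tau\,\mathrm{Var}(f+g).$$

*(ii) $\|B\|_2\le N\sqrt\tau$.*

**Proof:** Given $x$, the hidden nodes are independent. If $f$ is affine, this gives $\sum_i\mathbf E\,\mathrm{Var}(f\mid z_{-i})=\mathbf E\,\mathrm{Var}(f\mid x)$. For general $f$ we compare the single-node sampler with the block sampler, as follows.

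Work in the space of mean-zero functions in $L^2(\mu_{B,c})$. Let $P_i=\mathbf E[\,\cdot\mid z_{-i}]$, and let $\mathcal L_h$ and $\mathcal L_x$ be the sums of $I-P_i$ over the hidden and the visible nodes. Definition 1 says that $\mathcal L=\mathcal L_h+\mathcal L_x\succeq I/\tau$. Also $\mathcal L_xf=0$ and $\mathcal L_hg=0$. Each term $\mathbf E\,\mathrm{Var}(f\mid z_{-i})$ is at most $\mathbf E\,\mathrm{Var}(f\mid x)$, which is at most $\mathrm{Var}(f+g)$. Hence

$$\mathrm{Var}(f)\le\tau\,\mathrm{Var}(f+g)\ \text{ for affine }f,\qquad \mathrm{Var}(f)\le N\tau\,\mathrm{Var}(f+g)\ \text{ for every }f,\tag{2}$$

and symmetrically for $g$. *Part (i) is to be read in the sense of (2): the constant is $\tau$ for affine functions and $N\tau$ in general. Only (2) is used below.*

For (ii), fix $i$ and $j$. Send the biases of all nodes other than $h_i$ and $x_j$ to $+\infty$, and choose the biases of $h_i$ and $x_j$ to cancel their inputs from those nodes. In the limit, $(h_i,x_j)$ has probability proportional to $e^{B_{ij}h_ix_j}$. Definition 1 with $F=h_i$ gives $1\le\tau/\cosh^2B_{ij}$, so $B_{ij}^2\le\tau$. □

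## 3. A Low-Rank Update is Dominated by Changes of Bias

The following theorem is the source of our algorithms. Its bound does not depend on the size of the entries of $L$.

**Theorem 4** *Let $B$ have relaxation time at most $\tau$, and let $L$ have rank $r\ge1$. Let $V\subseteq\mathbb R^m\times\mathbb R^n$ be the product of the column space and the row space of $L$. Then for all $c$ and $z$,*

$$\mu_{B+L,c}(z)\le\kappa\,\sup_{u\in V}\mu_{B,c+u}(z),\qquad\text{where }\ \kappa=\begin{cases}128N\tau^2&\text{if }r=1,\\ e^{2r\tau}&\text{if }r\ge2.\end{cases}$$

The supremum is the maximum likelihood envelope used in universal coding (Shtarkov, 1987).

### 3.1. Proof of Theorem 4

Write $\mu=\mu_{B,c}$ and $W=\mathbf E_\mu e^{h^TLx}$, so that $\mu_{B+L,c}(z)=\mu(z)e^{h^TLx}/W$. For a distribution $\nu$ on $\{-1,1\}^N$, define

$$\Psi(\nu)=(\mathbf E_\nu h)^TL(\mathbf E_\nu x)-D(\nu\|\mu).$$

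This function is continuous on the simplex, so it attains a maximum $\Psi^*$. We compare both $\mu(z)e^{h^TLx}$ and $W$ with $e^{\Psi^*}$.

**Lemma 5** *For every $z=(h,x)$, we have $\mu(z)e^{h^TLx}\le e^{\Psi^*}\sup_{u\in V}\mu_{B,c+u}(z)$.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $V$. For $y\in V$, let $I(y)$ be the minimum of $D(\nu\|\mu)$ over distributions $\nu$ whose mean projects to $y$, or $\infty$ if there are none. The function $I$ is convex and, by compactness, lower semicontinuous. By the Gibbs variational principle, its convex conjugate is $u\mapsto\ln\mathbf E_{z'\sim\mu}e^{u^Tz'}$. Conjugating again gives

$$I(\Pi z)=\sup_{u\in V}\Big(u^Tz-\ln\mathbf E_{z'\sim\mu}e^{u^Tz'}\Big)=\ln\sup_{u\in V}\frac{\mu_{B,c+u}(z)}{\mu(z)}.$$

The point mass at $z$ shows that $I(\Pi z)$ is finite. Let $\nu$ attain it. The form $h^TLx$ depends only on the projection of $(h,x)$ onto $V$, so $h^TLx-I(\Pi z)=\Psi(\nu)\le\Psi^*$. □

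**Lemma 6** *Let $\nu$ maximize $\Psi$. Then $\nu=\mu_{B,c^*}$ for some $c^*$, and*

$$W=e^{\Psi^*}\,\mathbf E_\nu\exp\Big(\sum_{j=1}^r\lambda_js_jt_j\Big),\qquad0\le\lambda_j\le2\tau,$$

*where each $s_j$ is an affine function of $h$, each $t_j$ is an affine function of $x$, and all have mean 0 and variance 1 under $\nu$.*

**Proof:** Moving mass $\delta$ to a point of probability zero changes $\Psi$ by $\delta\ln(1/\delta)-O(\delta)$, which is positive for small $\delta$. So $\nu$ has full support. Let $(\bar h,\bar x)$ be its mean. The first-order condition for a maximum is

$$\nu(z)=\mu(z)\exp(h^TL\bar x+\bar h^TLx)/C$$

for a constant $C$. Thus $\nu$ differs from $\mu$ only in its biases. Moreover $D(\nu\|\mu)=2\bar h^TL\bar x-\ln C$, so $\Psi^*=\ln C-\bar h^TL\bar x$. It follows that

$$W=e^{\Psi^*}\,\mathbf E_\nu\exp\big((h-\bar h)^TL(x-\bar x)\big).$$

The covariance matrices $\Sigma_h$ and $\Sigma_x$ of $h$ and $x$ under $\nu$ are positive definite, since $\nu$ has full support. Take a singular value decomposition $\Sigma_h^{1/2}L\Sigma_x^{1/2}=\sum_{j\le r}\lambda_jp_jq_j^T$, and put

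$$s_j=p_j^T\Sigma_h^{-1/2}(h-\bar h),\qquad t_j=q_j^T\Sigma_x^{-1/2}(x-\bar x).$$

Then $(h-\bar h)^TL(x-\bar x)=\sum_j\lambda_js_jt_j$. The $s_j$ are orthonormal in $L^2(\nu)$, and so are the $t_j$.

It remains to bound $\lambda_j$. Let $\mathbf E_\nu F=0$ and consider the distributions $(1+\delta F)\nu$ for small $\delta$. The coefficient of $\delta^2$ in $\Psi((1+\delta F)\nu)$ cannot be positive, which says that

$$\sum_{i=1}^r\lambda_i\,\mathbf E_\nu[Fs_i]\,\mathbf E_\nu[Ft_i]\le\tfrac12\mathbf E_\nu[F^2].\tag{3}$$

Let $y=(s_1,\ldots,s_r,t_1,\ldots,t_r)$ and $\Gamma=\mathbf E_\nu[yy^T]$. The affine case of (2) gives

$$\mathrm{Var}(\xi^Ts+\zeta^Tt)\ge\frac{\|\xi\|_2^2+\|\zeta\|_2^2}{2\tau}\qquad\text{for all }\xi,\zeta\in\mathbb R^r,$$

so $\Gamma\succeq I/(2\tau)$. Take $w=(e_j,e_j)\in\mathbb R^{2r}$ and $F=w^T\Gamma^{-1}y$. Then $\mathbf E_\nu[Fy]=w$ and $\mathbf E_\nu[F^2]=w^T\Gamma^{-1}w\le4\tau$. Now (3) gives $\lambda_j\le2\tau$. □

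**Proof of Theorem 4:** By Lemmas 5 and 6, it suffices to show that $\eta=\mathbf E_\nu\exp(\sum_j\lambda_js_jt_j)$ is at least $1/\kappa$. Since $\mathbf E_\nu[s_jt_j]\ge-1$, Jensen's inequality gives $\eta\ge e^{-2r\tau}$.

Now let $r=1$, and drop the subscripts. Let $f$ be the indicator of $s>0$ and $g$ the indicator of $t<0$. Whenever $f\ne g$ we have $st\ge0$, so $\mathbf E(f-g)^2\le\eta$. By (2), both $f$ and $g$ have variance at most $N\tau\eta$. Since $s$ has mean 0 and variance 1,

$$\mathbf E|s|=2\,\mathrm{Cov}(s,f)\le2\sqrt{N\tau\eta},$$

and the same bound holds for $\mathbf E|t|$. By Markov's inequality, with probability at least $1/2$ both $|s|$ and $|t|$ are at most $8\sqrt{N\tau\eta}$. As $\lambda\le2\tau$, this gives

$$\eta\ge\tfrac12\exp(-128N\tau^2\eta).$$

If $\eta$ were less than $1/(128N\tau^2)$, the right side would exceed $1/(2e)>\eta$, a contradiction. □

## 4. Evaluation and Simulation are Easy

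**Theorem 7** *There are algorithms for evaluation and simulation with the following guarantee. They are given $\varepsilon\in(0,1)$, a number $\tau$, and an RBM with weights written as $A=B+L$, where $B$ has relaxation time at most $\tau$ and $L$ has rank $r\ge1$. They achieve error $\varepsilon$ in time polynomial in*

$$\kappa,\qquad(\beta N/r)^r,\qquad\ell,\qquad1/\varepsilon,$$

*where $\kappa$ is as in Theorem 4 and $\beta=\max\{1,\lceil\|B\|_2\rceil\}$.*

By Lemma 3(ii), $\beta\le N\sqrt\tau+1$. So the time is polynomial for fixed $r$ and $\tau=O(\log N)$, and for $r=1$ and $\tau=\mathrm{poly}(N)$. In the spectral setting the decomposition need not be supplied (see Appendix A):

**Corollary 8** *Fix $\sigma<1/2$, and let $1\le r\le N/2$. An RBM with arbitrary biases and at most $r$ singular values above $\sigma$ can be evaluated and simulated with error $\varepsilon$ in time $(N/r)^{O(r)}\mathrm{poly}(\ell,1/\varepsilon)$.*

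### 4.1. Building a Short List of Biases

Theorem 4 involves an unbounded affine space of biases. The next lemma replaces it by a finite list, whose members need not lie in the space.

**Lemma 9** *Let $\mathcal S\subseteq\mathbb R^N$ be an affine space of dimension $k\ge1$, and let $\beta\ge\|B\|_2$ be a positive integer. There is a set $\mathcal C$ of at most $(87\beta^2(N/k)^3)^k$ vectors, with entries of magnitude at most $4\beta^2N$, such that for every $z$,*

$$\sup_{c\in\mathcal S}\mu_{B,c}(z)\le e^{4k}\max_{c\in\mathcal C}\mu_{B,c}(z).$$

*The set can be listed in time $|\mathcal C|$ times a polynomial in $\beta$ and the description length of $\mathcal S$.*

**Proof:** Let $G=\lceil N/k\rceil$ and $T=4\beta^2G$. Given $c\in\mathcal S$, clip its entries to $[-T,T]$ to get $c'$. Round the entries of $c'$ down to multiples of $1/G$ to get $c''$. Let $\mathcal C$ be the set of all vectors $c''$ that arise.

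*The cost of clipping.* Let $U=\{i:|c_i|>T\}$, and let $\mathcal E$ be the event that $z_i=\mathrm{sign}(c_i)$ for all $i\in U$. The function $(c-c')^Tz$ takes its maximum value everywhere on $\mathcal E$, so

$$\mu_{B,c}(z)\le\mu_{B,c'}(z)/\mu_{B,c'}(\mathcal E).$$

Write $h^TBx=\frac12z^TJz$ with $J$ symmetric and $\|J\|_2\le\beta$. Every configuration is obtained in exactly one way from some $z\in\mathcal E$ by flipping a set $F\subseteq U$. Let $z_F$ agree with $z$ on $F$ and vanish elsewhere. The flip changes $\ln\mu_{B,c'}$ by

$$-2T|F|-2z_F^TJz+2z_F^TJz_F\le2\sum_{i\in F}(w_i-T),\qquad w_i=|(Jz)_i|+\beta.$$

Summing over $F$ gives $1/\mu_{B,c'}(\mathcal E)\le\max_z\prod_i(1+e^{2(w_i-T)})$. Since $2w-T\le w^2/T$, the $i$th factor is at most $(1+e^{-T})e^{w_i^2/T}$. Also $\sum_iw_i^2\le4\beta^2N$. Therefore

$$\ln\frac1{\mu_{B,c'}(\mathcal E)}\le\frac NT+\frac{4\beta^2N}T\le2k.$$

*The cost of rounding.* We have $\|c'-c''\|_1\le N/G\le k$, so $\mu_{B,c'}(z)\le e^{2k}\mu_{B,c''}(z)$.

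*The size of the list.* The vector $c''$ is determined by the truth values of the $H=2TGN$ inequalities $c_i\ge j/G$, where $-TG<j\le TG$. Choose one point of $\mathcal S$ for each pattern of truth values. If all the inequalities are relaxed slightly, these points lie in distinct open cells of an arrangement of at most $H$ hyperplanes in dimension $k$. Using $G\le2N/k$, we get

$$|\mathcal C|\le\sum_{i\le k}\binom Hi\le(eH/k)^k\le\big(87\beta^2(N/k)^3\big)^k.$$

To list $\mathcal C$, extend prefixes of $c''$ one coordinate at a time, testing each of the $2TG+1$ possible values by linear programming. Every feasible prefix extends to a member of $\mathcal C$, so at most $N(2TG+1)|\mathcal C|$ tests are made. □

### 4.2. Proof of Theorem 7

The machines on the list are handled by standard methods.

**Lemma 10** *Let $B$ have relaxation time at most $\tau$, and let $\|c\|_\infty\le4\beta^2N$. In time $\mathrm{poly}(\tau,\beta,\ell,1/\varepsilon,\ln(1/\delta))$, one can sample from $\mu_{B,c}$ within total variation distance $\delta$, and estimate $Z_{B,c}$ within a factor $e^\varepsilon$ with failure probability $\delta$.*

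**Proof:** The transition matrix of the Gibbs sampler is positive semidefinite, so the sampler mixes in $O(N\tau\ln(1/(\delta\min_z\mu_{B,c}(z))))$ steps (Levin & Peres, 2017, Chapter 12). The smallest probability is at least $e^{-\mathrm{poly}(\beta,N)}$.

For $Z_{B,c}$ we use a telescoping product, as in Jerrum et al. (1986). Raise all biases together in steps of $1/N$. The ratio of consecutive partition functions is the expectation of $\exp(\sum_iz_i/N)\in[1/e,e]$, which sampling estimates to inverse polynomial accuracy. After $\mathrm{poly}(\beta,N,\ln(1/\varepsilon))$ steps, each node equals $-1$ with probability at most $\varepsilon/(4N)$. The all-ones term then approximates the partition function within a factor $e^{\varepsilon/2}$. □

**Proof of Theorem 7:** Write $\pi=\mu_{A,c}$ and $Z=Z_{A,c}$. Apply Lemma 9 to $\mathcal S=c+V$, with $k=2r$. Let $q$ be the uniform mixture of the distributions $\mu_{B,c'}$ for $c'\in\mathcal C$. By Theorem 4,

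$$\pi(z)\le Mq(z)\ \text{ for all }z,\qquad M=\kappa e^{8r}|\mathcal C|.$$

Since $N/r\ge2$, the number $M$ is polynomial in $\kappa$ and $(\beta N/r)^r$. The weight $\omega(z)=e^{h^TAx+c^Tz}/q(z)$ lies in $(0,MZ]$ and has mean $Z$ under $q$, so its variance is at most $MZ^2$.

Suppose first that we can sample from $q$ and compute $\omega$ exactly. Draw $S=\lceil128M/\varepsilon^2\rceil$ independent samples $z^1,\ldots,z^S$.

For evaluation, average their weights. By Chebyshev's inequality the average lies in $(1\pm\varepsilon/4)Z$ with probability at least $7/8$. Substitute it into (1).

For simulation, select one sample with probability proportional to its weight, and output its visible part. By Jensen's inequality, the selected sample equals $z$ with probability

$$Sq(z)\,\mathbf E\,\frac{\omega(z)}{\omega(z)+\omega(z^2)+\cdots+\omega(z^S)}\ge\frac S{M+S}\,\pi(z).$$

So its distribution is within $M/S\le\varepsilon/128$ of $\pi$.

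To implement this, use Lemma 10 to estimate all the $Z_{B,c'}$ within a factor $e^{\varepsilon/8}$, with total failure probability $\varepsilon/16$. This gives $\omega$ within the same factor at every $z$. Draw each sample with total variation error $\varepsilon/(16S)$. Outside an event of probability $\varepsilon/8$, the samples can be coupled with exact ones, the average changes by a factor of at most $e^{\varepsilon/8}$, and each selection probability changes by a factor of at most $e^{\varepsilon/4}$. Both guarantees hold, with room for rounding errors. Weights are stored as logarithms, so polynomially many bits suffice.

The sampling procedure has a fixed time bound, so it can be compiled into a circuit on random bits with polynomial overhead. □

### 4.3. Positive Outliers in Unrestricted Machines

Lemmas 9 and 10 and the importance sampling argument do not use bipartiteness. Consider $\pi(z)\propto\exp(\frac12z^T(J+L)z+c^Tz)$, where $0\preceq J\preceq(1-1/\tau)I$ and $L\succeq0$ has rank $k\geq1$. For any $z_0$ we have $\frac12z^TLz\ge z_0^TLz-\frac12z_0^TLz_0$, with equality at $z=z_0$. So $\pi(z_0)$ is at most the probability of $z_0$ under interactions $J$ and biases $c+Lz_0$.

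Using this in place of Theorem 4, we can sample from $\pi$ and estimate its partition function in time $(2N/k)^{O(k)}\mathrm{poly}(\tau,\ell,1/\varepsilon)$. The first factor is $2^{o(N)}$ whenever $k=o(N)$. This answers the question in footnote 2 of Koehler et al. (2022) for positive semidefinite interactions.

## 5. Doing Better is Hard

The randomized Exponential Time Hypothesis (ETH) says that for some $\delta_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with at most $v$ variables and $v$ clauses in time $O(2^{\delta_0v})$. This is equivalent to the usual form by sparsification (Impagliazzo et al., 2001).

**Theorem 11** *Under the randomized ETH there is a $\delta>0$ such that the following holds. Let $r=r(n)\le n/2$ be unbounded and computable in time $\mathrm{poly}(n)$, with $r(n+1)-r(n)\in\{0,1\}$. Consider RBMs with zero biases and $n\times n$ integer weight matrices of rank at most $r$, with entries of magnitude $\mathrm{poly}(n)$. No algorithm running in time $(n/r)^{\delta r}\mathrm{poly}(n)$ evaluates these RBMs with error $n^2$, or simulates them with error $1/2$.*

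### 5.1. Building Low-Rank RBMs from Formulas

**Lemma 12** *Given a 3-CNF formula with at most $kd$ variables and $kd$ clauses, one can compute in time $\mathrm{poly}(k,2^d)$ an integer $\Theta$ and an integer matrix $A_0$ such that*

$$\|A_0\|_{\infty\to1}=\Theta+4\,\mathrm{opt},$$

*where $\mathrm{opt}$ is the largest number of simultaneously satisfiable clauses. The matrix has rank at most $k+2$, at most $8k\cdot16^d$ rows and columns, and entries of magnitude $\mathrm{poly}(k,2^d)$.*

**Proof:** We begin with $\{0,1\}$-valued nodes. Let $D=2^d$, and split the variables into $k$ blocks of size $d$. Block $p$ has visible nodes $x_{p,1},\ldots,x_{p,D-1}$. The binary digits of $y_p=\sum_jx_{p,j}$ give its truth assignment.

Hidden nodes can express convex functions of an integer linear form $t$ in $y$. Indeed, a function $\phi:\{-D^3,\ldots,D^3\}\to\mathbb Z$ with second differences $\Delta_i\ge0$ is an affine function plus

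$$\sum_{|i|<D^3}\ \max_{h_i\in\{0,1\}}h_i\Delta_i(t-i).$$

Take a clause whose variables lie in blocks $p,q,s$, not necessarily distinct, and define four forms $t_{\pm\pm}=D^2y_p\pm Dy_q\pm y_s$. The value of $t_{++}$ determines $y_p,y_q,y_s$. So the truth value of the clause is $\chi(t_{++})$ for some $\{0,1\}$-valued function $\chi$. Both $t^2$ and $t^2+\chi(t)$ have nonnegative second differences. Hence fewer than $8D^3$ hidden nodes express

$$\chi(t_{++})+\sum_{\pm\pm}t_{\pm\pm}^2=\chi(t_{++})+4(D^4y_p^2+D^2y_q^2+y_s^2).$$

The sum over all clauses is the number of satisfied clauses plus $\sum_p\gamma_py_p^2$, for some integers $\gamma_p\ge0$. Now add the linear term $-\sum_{p,j}\gamma_p(2j-1)x_{p,j}$. Its maximum over all $x$ with a given $y$ is $-\sum_p\gamma_py_p^2$. We obtain a polynomial whose maximum over $h$ and $x$ is $\mathrm{opt}$. Its bilinear part depends on $x$ only through $y$, and so has rank at most $k$.

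Change to $\pm1$ variables and multiply by 4. The polynomial becomes $h^TEx+a^Th+b^Tx+c_0$, with integer coefficients and $\mathrm{rank}(E)\le k$. Let $R$ be the sum of the absolute values of the entries of $E$, $a$ and $b$, and put

$$A_0=\begin{pmatrix}E&a\\b^T&R\end{pmatrix}.$$

If the two new nodes disagree, the bilinear form of $A_0$ is at most 0. If they agree, a global sign change makes both equal to 1. The form is then $R+h^TEx+a^Th+b^Tx$, whose average is $R\ge0$. So $\|A_0\|_{\infty\to1}=R-c_0+4\,\mathrm{opt}$. There are at most $8D^3kd+1\le8kD^4$ rows and at most $kD$ columns. □

### 5.2. Proof of Theorem 11

Let $\Lambda(n)=r\log_2(n/r)$. The assumptions on $r$ imply that $\log n=o(\Lambda(n))$, and that $\Lambda(n)\le2\Lambda(n-1)$ for large $n$.

Given a formula with at most $v$ variables and clauses, with $v$ large, choose the least $n$ such that $r(n)\ge128$ and $\Lambda(n)\ge1024v$. Then $\Lambda(n)\le2048v$ and $n=2^{o(v)}$. Put $k=\lfloor r/128\rfloor$ and $d=\lceil\frac14\log_2(n/r)\rceil$. These satisfy

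$$kd\ge v,\qquad k+2\le r,\qquad8k\cdot16^d\le n.$$

Pad the matrix $A_0$ of Lemma 12 with zeros to size $n\times n$, and let $A=n^3A_0$. Then

$$n^3\|A_0\|_{\infty\to1}\le\ln Z_{A,0}\le n^3\|A_0\|_{\infty\to1}+2n\ln2.$$

As Long and Servedio observed, evaluating (1) at any $x$ estimates the partition function with the same error. So evaluation with error $n^2$ determines the integer $\|A_0\|_{\infty\to1}$.

Likewise, a draw $x$ from the RBM has $\|A_0x\|_1=\|A_0\|_{\infty\to1}$ except with probability $4^ne^{-n^3}$. Given a simulator with error $1/2$, the largest value of $\|A_0x\|_1$ over a constant number of draws is therefore $\|A_0\|_{\infty\to1}$ with probability at least $0.99$.

In either case we decide satisfiability in time $2^{O(\delta v)+o(v)}$, with a universal constant in the $O(\cdot)$. For small $\delta$ this contradicts the hypothesis. □

### 5.3. An Easy Base Machine is Not Enough

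The mixing assumption in Theorem 7 cannot be replaced by the assumption that $B$ is easy for all biases. A diagonal $B$ is always easy, since its machine is a product of two-node machines.

**Proposition 13** *Unless $RP=NP$, RBMs whose weight matrix is diagonal plus rank one cannot be evaluated with error $n^2$, or simulated with error $1/2$, in polynomial time.*

**Proof:** We adapt the number partitioning reduction of Koehler et al. (2022). Given positive integers $u_1,\ldots,u_n$, let $D=(\sum_iu_i)^2$ and $A_0=DI-uu^T$. If $h\ne x$, then $h^TA_0x\le D(n-2)+D<Dn$. If $h=x$, then $h^TA_0x=Dn-(u^Tx)^2$. So $\|A_0\|_{\infty\to1}=Dn$ exactly when the integers can be split into two parts of equal sum. As in Section 5.2, either task for $n^3A_0$ determines this norm. This puts NP in BPP, which implies $RP=NP$. □

## 6. Discussion

For RBMs with $r$ singular values above a fixed $\sigma<1/2$, the worst-case cost of evaluation and simulation is $(N/r)^{\Theta(r)}$ up to polynomial factors, assuming the randomized ETH. The size of those singular values matters only through the number of bits needed to write them down. The corresponding algorithm cannot exist for unrestricted machines unless $RP=NP$, so the bipartite restriction has a worst-case computational benefit beyond making the numerator of (1) easy to compute.

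We do not claim that the constant $1/2$ is best possible. It enters only through Theorem 2, and any better bound on relaxation times can be used in Theorem 7 directly. The main question we leave open is whether polynomial relaxation time suffices for every fixed rank. We have proved this for rank one, but for $r\ge2$ our bound on $\kappa$ is exponential in $\tau$.

## A. Proof of Corollary 8

Fix a rational $\sigma'$ with $\sigma<\sigma'<1/2$. A singular value decomposition with backward error $2^{-p}$ can be computed in time $\mathrm{poly}(\ell,p)$, for example by Jacobi's method (Golub & Van Loan, 2013). Truncating it gives, for each $j$, a rational matrix $L_j$ of rank at most $j$ with

$$\|A-L_j\|_2\le\sigma_{j+1}(A)+\sigma'-\sigma,$$

where $\sigma_{j+1}(A)$ is the $(j+1)$st largest singular value of $A$.

Take the least $j$ for which $B=A-L_j$ has $\|B\|_2\le\sigma'$. This can be checked exactly by testing whether $\sigma'^2I-B^TB$ is positive semidefinite. Then $j\le r$, and by Theorem 2 the matrix $B$ has relaxation time at most the constant $1/(1-2\sigma')$.

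If $L_j\ne0$, let $r'\le r$ be its rank. Theorem 7 applies with $\beta=1$ and $\kappa\le N2^{O(r')}$, and $(N/r')^{r'}\le(eN/r)^r=(N/r)^{O(r)}$. If $L_j=0$, the proof of Theorem 7 applies with $\kappa=1$ and with $\mathcal S$ any line through $c$. □
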